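\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\sep}{\mathrm{sep}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hF}{\widehat{F}}

\title{Hierarchical Clustering:\\ Function-Independent Guarantees for Admissible Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cohen-Addad, Kanade, Mallmann-Trenn and Mathieu call an objective function for
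hierarchical clustering \emph{admissible} if its optimal trees are exactly the
ground-truth trees whenever these exist. They construct a large family of
admissible functions, and prove that for one member, Dasgupta's cost, a
$\phi$-approximation for sparsest cut gives an $O(\phi)$-approximation. Their
ratio for other functions depends on the function and has no bound in terms of
the number $n$ of points. The $O(\phi)$ guarantee has since been extended to
admissible quadratics and some cubics.

We remove the dependence on the function. We give a polynomial-time algorithm
that never looks at the objective, and whose output is an
$O(\phi)=O(\sqrt{\log n})$-approximation for the entire family at once, with an
absolute constant and no upper limit on growth. For \emph{all} admissible
functions, one efficiently computable tree is an $O(\log n)$-approximation, and
some tree is an $O(1)$-approximation. The two algorithmic bounds are the ends of
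a ratio $O(\sqrt{\Lambda\log n})$, where $\Lambda\le 1+\ln n$ is an explicit
parameter of the function. Improving this ratio for any $\Lambda$ would improve
the corresponding bound for balanced graph partitioning.

A new algorithm is needed: recursive sparsest cut loses a factor
$\Theta(\log n)$ on the family above, even with exact cuts. Finally, for
dissimilarity inputs, we show that one greedy tree is a $3$-approximation for
every admissible function.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

A hierarchical clustering of a weighted graph is a binary tree whose leaves are
the vertices. Each internal node splits a cluster into two sides $A$ and $B$.
When the weights are similarities, heavy edges should be cut only in small
clusters. \citet{Das16} made this an optimization problem by charging
$w(A,B)\cdot(|A|+|B|)$ for each split. \citet{CKMM} considered all charges of the
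form $w(A,B)\cdot g(|A|,|B|)$. They called $g$ \emph{admissible} if, on inputs
generated from an ultrametric, the optimal trees are exactly the generating
trees. They characterized admissibility, and showed that there are many such
functions: one may prescribe the values $g(s,1)$ freely, as long as
$g(s,1)/(s+1)$ is non-decreasing. We call the admissible functions with this
property the \emph{CKMM family}.

\subsubsection*{Does the Choice of Objective Function Matter?}

The axiom gives no reason to prefer one admissible function to another, but the
known algorithms do. The approximation theorem of \citet[Theorem~4.1]{CKMM} says
that recursively applying a $\phi$-approximation for sparsest cut gives an
$O(\phi)$-approximation for $g(a,b)=a+b$. For other functions, the ratio they
state is multiplied by the growth of the function between sizes $n/3$ and $n$.
This is exponential in the degree for polynomials, and exponential in $n$ for the
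admissible function $(2^a-1)(2^b-1)/(ab)$.

Two questions remain. Can every admissible function be approximated well? And can
two admissible functions disagree badly, so that no tree is good for both? We
show that the answers are yes and no, respectively.

\subsection*{Algorithmic Results}

Our bounds use one parameter. Write $h(s)=g(s,1)$, and define the \emph{spread}
of $g$ on $n$ points as
\begin{equation}\label{eq:spread}
\Lambda_g \;=\; 1+\max_{2\le M<n}\ \sum_{s=2}^{M}\frac1s\cdot
\frac{h(s)-h(1)}{h(M)-h(1)} .
\end{equation}
Roughly, it counts the consecutive scales over which $h$ can stay nearly
constant. It is always at most $1+\ln n$. It is at most $3$ on the CKMM family,
and at most $2$ when $h$ is convex (Fact~\ref{F:spread}).
\smallskip

\noindent\textbf{Algorithms for Similarity Graphs}:
Our main result is a reduction to sparsest cut that outputs one tree $T$ with
\[
\Gamma_g(T)\le O(\phi\,\Lambda_g)\cdot\OPT_g
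\qquad\text{for every admissible } g,
\]
where $\Gamma_g$ denotes the cost (Theorem~\ref{T:main}). With the algorithm of
\citet{ARV}, this tree is an $O(\sqrt{\log n})$-approximation for the whole CKMM
family and for every admissible function with convex $h$. The latter include the
exponential function above and the admissible polynomials of any degree with
non-negative coefficients. All constants hidden by $O(\cdot)$ in this paper are
absolute. They are large, and for Dasgupta's function itself we claim no
improvement.
\smallskip

\noindent\textbf{Slowly Growing Functions}:
Given $L\ge1$, a second algorithm outputs one tree that is an
$O(\sqrt{L\log n})$-approximation for all admissible functions of spread at most
$L$ (Theorem~\ref{T:general}). In particular, one tree is an
$O(\log n)$-approximation for all admissible functions. With exact subroutines
the ratio becomes $O(1)$.
\smallskip

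\noindent\textbf{Algorithms for Dissimilarity Graphs}:
Here the objective is maximized, and the ratios of \citet{CKMM} again depend on
the function. We show that repeatedly splitting off a vertex of maximum degree is
a $3$-approximation for all admissible functions (Theorem~\ref{T:dis}).

\subsection{Summary of Our Contributions}

\begin{itemize}
\item Structure. Up to a factor of $2$, the admissible costs are exactly the
positive combinations of explicit \emph{threshold costs}
(Theorem~\ref{T:structure}).
\item Approximation. We obtain $O(\phi)$ simultaneously for the CKMM family
(Theorem~\ref{T:main}), and $O(\sqrt{\Lambda_g\log n})$ for an arbitrary
admissible $g$ (Theorem~\ref{T:general}). There are converse reductions from both
subroutines that we use (Proposition~\ref{P:converse}). For dissimilarities we
obtain the ratio $3$ (Theorem~\ref{T:dis}).
\item Agreement. Every similarity graph has a tree that is within an absolute
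constant of optimal for all admissible functions (Corollary~\ref{C:all}).
\item Limits of the earlier algorithm. Recursive $\phi$-sparsest cut is an
$O(\phi\log n)$-approximation for every admissible function. For $\phi=1$ this is
tight, already within the CKMM family (Theorems~\ref{T:rsc-upper}
and~\ref{T:rsc-lower}).
\end{itemize}

\subsection{Related Work}

The closest work is that of \citet{CKMM}, described above, and that of
\citet{AT26}. Ando and Tsukuba characterize the admissible polynomials of degree
at most two. They prove that recursive sparsest cut is an $O(\phi)$-approximation
for a class of admissible polynomials of degree at most three. All functions in
that class have convex $h$, so Theorem~\ref{T:main} covers them. We know of no
earlier polylogarithmic guarantee for all admissible functions, or for all of the
CKMM family.

\citet{CC17} proved the $O(\phi)$ bound for Dasgupta's function independently.
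They also treat $g(a,b)=f(a+b)$, with ratio $O(c_f\phi)$ for
$c_f=\max_m f(m)/(f(\lfloor m/2\rfloor)-f(\lfloor m/4\rfloor))$, and point out
that exponential growth may call for a different algorithm. \citet{RP16} study
the same costs by linear programming. Such a cost is admissible only when $f$ is
affine.\footnote{In a clique on $m\ge4$ vertices, compare splitting off two
vertices together and one at a time. Equality of the costs reads
$(m-3)f(m)=(m-2)f(m-1)-f(2)$.} For dissimilarities and the single function
$a+b$, ratios much better than ours are known \citep{CKMM,CCN19,NYA21,RS21}.

\paragraph{On the techniques.}
Decomposing a cost by cluster size is the idea behind the analysis of
\citet{CC17}. They charge a cluster of size $m$ to sizes between $m/4$ and $m/2$.
For fast-growing functions no such slack in the size is affordable, and avoiding
it is our main task. We first peel off sparse cuts, as in \citet{LR99}, but use
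them mainly to locate a well-connected core. The splits of our tree then come
from a parametric minimum cut \citep{GGT89} that penalizes overlap with the core.
Minimum cuts biased by a reference set appear in the cut-improvement algorithm of
\citet{AL08}.

Handling a cone of objectives through its generators goes back at least to
\citet{GE03}. Our doubling arguments are of the kind used for incremental
problems by \citet{LNRW10}. \citet{Lee17} follows a bicriteria partition by a
cleanup step, as we do in Section~\ref{S:general}; his cleanup concerns one hard
size bound and loses a logarithmic factor.

\section{Preliminaries}

\subsection{Notation}

The input is a graph $G=(V,E,w)$ with $n\ge3$ vertices and non-negative rational
weights. A \emph{partial tree} on $S\subseteq V$ is a rooted binary tree whose
leaves, called \emph{pieces}, form a partition of $S$. It is a \emph{cluster
tree} if all pieces are singletons. An internal node $N$ is a \emph{split} of a
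set into two sides $A,B$. We write $w(N)=w(A,B)$ for the weight of the edges
between them, and $a\ge b\ge1$ for their sizes. For a partial tree $T$, let
\[
w(T)=\sum_{N\in T}w(N),\qquad \Gamma_g(T)=\sum_{N\in T}w(N)\,g(a,b).
\]
Except in Section~\ref{S:dis}, $\OPT_g$ is the minimum of $\Gamma_g$ over cluster
trees on $V$. We write $x_+=\max(x,0)$ and $H_n=\sum_{i\le n}1/i$.

\subsection{Admissible Functions}

By \citet[Theorem~3.4]{CKMM}, $g$ is admissible if and only if it is symmetric,
is strictly increasing in each argument, and gives the same cost $\kappa(m)$ to
all cluster trees of the unit clique on $m$ vertices, for every $m$. The last
condition says that for some sequence $\kappa$ with $\kappa(1)=0$,
\begin{equation}\label{eq:kappa}
ab\,g(a,b)=\kappa(a+b)-\kappa(a)-\kappa(b)\qquad\text{for all }a,b\ge1 .
\end{equation}
We always take $g\ge0$, so that ratios make sense. We set $h(s)=g(s,1)$,
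$h(0)=0$, and $\mu_t=h(t)-h(t-1)\ge0$ for $t\ge1$.

\begin{fact}\label{F:spread}
Every admissible $g$ has $\Lambda_g\le1+\ln n$. Moreover, $\Lambda_g\le 3$ if
$h(s)/(s+1)$ is non-decreasing, $\Lambda_g\le2$ if $h$ is convex on
$\{1,2,\dots\}$, and $\Lambda_g\le1+1/\gamma$ if $h(s)/s^\gamma$ is
non-decreasing for some $\gamma\in(0,1]$.
\end{fact}

\begin{proof}
The quotient $(h(s)-h(1))/(h(M)-h(1))$ in~\eqref{eq:spread} is at most
$h(s)/h(M)\le1$. In the three special cases it is at most $(s+1)/(M+1)$,
$(s-1)/(M-1)$ and $(s/M)^\gamma$, respectively. Divide by $s$ and sum.
\end{proof}

\subsection{Cut Subroutines}

The \emph{sparsity} of a cut $(A,B)$ is $w(A,B)/(|A||B|)$. A
\emph{$\phi$-sparsest cut} has sparsity at most $\phi$ times the minimum. On
graphs with at most $n$ vertices, one can be found in polynomial time for
$\phi=O(\sqrt{\log n})$ \citep{ARV}.

The weight of a partition is the weight of the edges between different parts. For
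real $r>0$, let $\sep_r(S)$ be the least weight of a partition of $G[S]$ into
parts of size at most $\max(1,r)$. An \emph{$(\alpha,k)$-partitioner} takes $S$
and $r\ge|S|/k$, and returns a partition of $S$ with parts of size at most
$\max(1,2r)$ and weight at most $\alpha\cdot\sep_r(S)$.

\begin{fact}\label{F:kns}
For $k\ge2$ there is a polynomial-time $(\alpha,k)$-partitioner with
$\alpha=O(\sqrt{\log n\log k})$.
\end{fact}

\begin{proof}
For a graph on $k's$ vertices, \citet{KNS09} find a partition into parts of size
at most $2s$ whose weight is $O(\sqrt{\log(k's)\log k'})$ times that of the best
partition into $k'$ parts of size $s$. The cases $r<1$ and $r\ge|S|$ are trivial.
Otherwise let $s=\lfloor r\rfloor$ and $k'=\lceil2|S|/s\rceil\le4k+1$, and pad $S$
with isolated vertices to size $k's\le3|S|$. First-fit packs the parts attaining
$\sep_r(S)$ into $k'$ bins of size $s$, so the padded instance has optimum at most
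$\sep_r(S)$.
\end{proof}

When the subroutines are randomized, we condition on the success of all calls,
which holds with high probability after repetition.

\section{Admissible Cost Functions and Threshold Costs}\label{S:structure}

\subsection{Threshold Costs}

\begin{definition}[Threshold Cost]
For real $t>0$ and a partial tree $T$, let
\[
\theta_t(a,b)=\min\Big\{1,\frac{(a+b-t)_+}{\min(a,b)}\Big\},\qquad
C_t(T)=\sum_{N\in T}w(N)\,\theta_t(a,b).
\]
Let $\tau_t(S)$ be the minimum of $C_t$ over cluster trees on $S$, and let
$\tau_t=\tau_t(V)$.
\end{definition}

A split is free if its cluster has size at most $t$, and is paid in full if its
larger side has size at least $t$. For integer $t$, $\theta_t(a,b)$ is the
fraction of the $b$ integers $a,\dots,a+b-1$ that are at least $t$. Hence
\begin{equation}\label{eq:levels}
C_t(T)=\sum_{s=t}^{n-1}\ \sum_{N:\ a\le s<a+b}\frac{w(N)}{b}.
\end{equation}
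For fixed $s$, the splits in the inner sum act on disjoint sets, because each
set has more than $s$ vertices and each side has at most $s$.

\begin{lemma}\label{L:basic}
\begin{enumerate}
\item[(i)] $\tau_t(S)$ is non-increasing in $t$, and is zero for $t\ge|S|$.
\item[(ii)] If $S_1,\dots,S_p\subseteq S$ are disjoint, then
$\sum_i\tau_t(S_i)\le\tau_t(S)$.
\item[(iii)] In a cluster tree $T$ on $S$, the maximal clusters of size at most
$\max(1,2t)$ form a partition of weight at most $C_t(T)$. Moreover,
$\sep_{2t}(S)\le\tau_t(S)\le\sep_t(S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is immediate. For (ii), let $u(x,y)$ be $1+(x-t)/y$ truncated to
$[0,1]$. It is non-decreasing in $x$. It is also non-decreasing in $y$: this is
clear for $x<t$, and $u=1$ for $x\ge t$. So
$\theta_t(x,y)=\max\{u(x,y),u(y,x)\}$ is non-decreasing in both arguments.
Restrict an optimal tree on $S$ to each $S_i$. The sides of the split separating
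an edge of $G[S_i]$ can only shrink, and each edge lies in at most one $G[S_i]$.

For (iii), a split of a set of size more than $2t$ has $a>t$ and is paid in full.
This proves the first statement and the lower bound. For the upper bound, first
separate the parts of a partition attaining $\sep_t(S)$. All further splits are
free.
\end{proof}

\subsection{Characterizing Admissible Functions up to a Factor of Two}

\begin{theorem}\label{T:structure}
For every admissible $g$ and every cluster tree $T$,
\begin{equation}\label{eq:sandwich}
\sum_{t=1}^{n-1}\mu_t\,C_t(T)\ \le\ \Gamma_g(T)\ \le\
2\sum_{t=1}^{n-1}\mu_t\,C_t(T).
\end{equation}
Conversely, for every sequence $0\le f(1)<f(2)<\cdots$, the function
\[
g_f(a,b)=\frac1b\sum_{s=a}^{a+b-1}f(s)+\frac1a\sum_{s=b}^{a+b-1}f(s)
\]
is admissible. It satisfies~\eqref{eq:sandwich} with $f(t)-f(t-1)$ in place of
$\mu_t$, where $f(0)=0$, and $f(a)\le g_f(a,b)\le2f(a+b-1)$ for $a\ge b$.
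\end{theorem}

\begin{proof}
Taking $b=1$ in~\eqref{eq:kappa} gives $\kappa(s+1)-\kappa(s)=s\,h(s)$. Therefore
\begin{equation}\label{eq:gh}
g(a,b)=\frac1{ab}\sum_{i=0}^{b-1}\big[(a+i)\,h(a+i)-i\,h(i)\big].
\end{equation}
Let $a\ge b$. As $0\le h(i)\le h(a+i)$ and $i<a$, each bracket lies between
$a\,h(a+i)$ and $2a\,h(a+i)$. So $g(a,b)$ is between one and two times
$\frac1b\sum_{i<b}h(a+i)=\sum_t\mu_t\theta_t(a,b)$, which
proves~\eqref{eq:sandwich}.

The function $g_f$ is symmetric and satisfies~\eqref{eq:kappa} with
$\kappa(m)=m\sum_{s<m}f(s)$. Increasing $a$ by one shifts the range of the first
average to the right, and adds a new largest term to the second. So $g_f$ is
strictly increasing, and hence admissible. For $a\ge b$, the second average is
non-negative and at most the first, and the first equals
$\sum_t(f(t)-f(t-1))\theta_t(a,b)$. The remaining statements follow.
\end{proof}

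In particular, we have the lower bound
\begin{equation}\label{eq:lb}
\OPT_g\ \ge\ \sum_{t=1}^{n-1}\mu_t\,\tau_t .
\end{equation}
A single $\mu_t$ may be far larger than all the earlier ones. We must therefore
compare $C_t(T)$ with $\tau_t$ for the same $t$, or for a larger one.

\section{Similarity-Based Inputs: A Reduction to Sparsest Cut}\label{S:main}

Our tree is built in \emph{rounds}. A round takes a set $S$ and returns a partial
tree on $S$ whose pieces are smaller by a constant factor. The \emph{recursive
core-peeling algorithm} applies Algorithm~\ref{A:round} to $V$, and then
recursively to each piece with at least two vertices.

For a function $F$ on the subsets of $S$ and real $j\in[0,|S|]$, let
\[
\hF(j)=\min\{\E\,F(X)\ :\ X\text{ a random subset of }S,\ \E|X|=j\}.
\]
The graph of $\hF$ is the lower boundary of the convex hull of the points
$(|X|,F(X))$. We use the following standard fact on parametric cuts
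\citep[see][]{GGT89}.

\begin{fact}\label{F:chain}
Let $F(X)=w(X,S\setminus X)+\lambda|X\cap K|$, with $\lambda\ge0$ and
$K\subseteq S$. Then $\hF$ is convex and non-decreasing. In polynomial time one
can find a chain $\emptyset=X_0\subsetneq X_1\subsetneq\dots\subsetneq X_p=S$
such that $\hF$ linearly interpolates the points $(|X_i|,F(X_i))$.
\end{fact}

\begin{proof}
The function $\hF$ is convex, non-negative and zero at $0$, so it is
non-decreasing. Its vertices, from left to right, are attained by minimizers of
$F_\nu(X)=F(X)-\nu|X|$ for increasing values of $\nu$. Suppose $X$ minimizes
$F_\nu$ and $X'$ minimizes $F_{\nu'}$, with $\nu<\nu'$. By submodularity,
\[
F_\nu(X\cap X')+F_{\nu'}(X\cup X')\le
F_\nu(X)+F_{\nu'}(X')-(\nu'-\nu)|X\setminus X'|,
\]
so $X\subseteq X'$. Minimizing $F_\nu$ is a minimum $s$--$t$ cut problem. All
vertices are found with $O(|S|)$ such computations, by starting from $\emptyset$
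and $S$ and taking for $\nu$ the slope between consecutive known points.
\end{proof}

\begin{algorithm}[ht]
\caption{One Round of Core Peeling}\label{A:round}
\begin{algorithmic}[1]
\State \textbf{Input:} A set $S\subseteq V$ of size $m\ge2$
\State\label{s:peel} $R\gets S$. While $|R|>3m/4$, compute a $\phi$-sparsest cut
of $G[R]$ and replace $R$ by its larger side
\State $Q\gets R$ and $P\gets S\setminus R$
\State Let $\sigma$ be the largest sparsity of a cut from Step~\ref{s:peel}, and
let the \emph{core} $K$ be the set it cut
\State Compute the chain $X_0,\dots,X_p$ of Fact~\ref{F:chain} for
$F(X)=w(X,S\setminus X)+\sigma m\,|X\cap K|$
\State\label{s:thin} $Y_0\gets\emptyset$. Given $Y_k=X_i\ne S$, let $Y_{k+1}$ be
the last set $X$ of the chain with $F(X)\le2F(X_{i+1})$
\State Let $r$ be the last index with $|Y_r|<m/8$
\State For $l=1,\dots,r$, split $S\setminus Y_{l-1}$ into $Y_l\setminus Y_{l-1}$
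and $S\setminus Y_l$
\If{$|Y_{r+1}|\le m/2$}
\State Split $S\setminus Y_r$ into $Y_{r+1}\setminus Y_r$ and $S\setminus Y_{r+1}$
\Else
\State\label{s:fallback} Split $S\setminus Y_r$ into $P\setminus Y_r$ and
$Q\setminus Y_r$
\EndIf
\State \Return the partial tree $U$ formed by these $r+1$ splits
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{T:main}
The recursive core-peeling algorithm runs in polynomial time, given a
$\phi$-sparsest-cut subroutine. Its output $T$ satisfies
$\Gamma_g(T)\le O(\phi\Lambda_g)\cdot\OPT_g$ for all admissible $g$
simultaneously. In particular, the ratio is $O(\phi)=O(\sqrt{\log n})$, with an
absolute constant, for all $g$ in the CKMM family and all admissible $g$ with
$g(\cdot,1)$ convex.
\end{theorem}

The proof has two parts: a guarantee for one round, and a way of summing over
rounds. We state the second in a form that Section~\ref{S:general} can reuse.

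\begin{definition}
Let $\beta\ge1$ and $q>1$. A partial tree $U$ on a set $S$ of size $m\ge2$ is
\emph{$(\beta,q)$-good} if its pieces have size at most $\max(1,m/q)$ and
\[
C_t(U)\le\beta\,\tau_{\max(t,\,m/q^3)}(S)\qquad\text{for all }t>0 .
\]
\end{definition}

\begin{lemma}\label{L:round}
The output $U$ of Algorithm~\ref{A:round} has pieces of size at most $7m/8$ and
weight $w(U)\le35\sigma m^2$. For all $t>0$,
\[
C_t(U)\le1260\,\phi\,\tau_{\max(t,\,3m/4)}(S).
\]
\end{lemma}

\begin{lemma}\label{L:sum}
Let $T$ be built by taking a $(\beta,q)$-good partial tree on $V$, and
recursively on each piece with at least two vertices. For every admissible $g$,
\[
\Gamma_g(T)\le2\beta\Big(5+\frac{\Lambda_g}{\ln q}\Big)\OPT_g .
\]
\end{lemma}

We deduce the theorem first and prove the lemmas afterwards.

\begin{proof}[Proof of Theorem~\ref{T:main}]
There are fewer than $n$ rounds, and each takes polynomial time. Since
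$(7/8)^3\le3/4$, Lemma~\ref{L:round} shows that each round is
$(1260\phi,8/7)$-good. Apply Lemma~\ref{L:sum} and Fact~\ref{F:spread}.
\end{proof}

\subsection{Analysis of One Round}

We begin with a lower bound on $\tau_t(S)$ when $t$ is close to $|S|$.

\begin{lemma}\label{L:random}
Let $|S|=m\ge2$ and $0<j\le m/4$. There is a random set $X\subseteq S$ with
$|X|\le5m/8$ always, $\E|X|=j$, and $\E\,w(X,S\setminus X)\le\tau_{m-j}(S)$.
\end{lemma}

\begin{proof}
Let $t=m-j\ge3m/4>1$ and take a tree attaining $\tau_t(S)$. Let
$S=S_0\supset S_1\supset\cdots$ be the clusters met by always moving to the
larger side. Let $S_i$ be the last one of size more than $t$. Then
$3m/8\le t/2<|S_{i+1}|\le t$. The splits of $S_0,\dots,S_{i-1}$ are paid in full,
and the split of $S_i$ has coefficient
\[
\theta=\frac{|S_i|-t}{|S_i|-|S_{i+1}|}\in(0,1].
\]
Let $X=S\setminus S_{i+1}$ with probability $\theta$, and $X=S\setminus S_i$
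otherwise. Then $|X|\le5m/8$ and $\E|X|=(m-|S_i|)+(|S_i|-t)=j$. An edge of $G[S]$
leaving $X$ is cut by the split of one of $S_0,\dots,S_i$. If it is cut by the
split of $S_i$, it leaves $X$ with probability $\theta$. This gives the last
bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:round}]
Step~\ref{s:peel} guarantees
\begin{equation}\label{eq:core}
|K|>\frac{3m}4,\qquad \frac m4\le|P|,|Q|\le\frac{3m}4,\qquad
w(P,Q)\le\frac{\sigma m^2}2 .
\end{equation}
Indeed, $3m/8<|Q|\le3m/4$. Each edge between $P$ and $Q$ crosses one of the
computed cuts; these cuts have sparsity at most $\sigma$, and each pair of
vertices is separated by at most one of them. In addition, every cut of $G[K]$
has sparsity at least $\sigma/\phi$.

Since $|Y_r|<m/8$, both sides in Step~\ref{s:fallback} have size in
$(m/8,3m/4]$. Since $|Y_{r+1}|\ge m/8$, all pieces have size at most $7m/8$ in
the other branch as well. The cost bounds rest on two claims.

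\begin{claim}\label{Cl:lower}
For $0<j\le m/4$, $\hF(j)\le9\phi\,\tau_{m-j}(S)$.
\end{claim}

\begin{claim}\label{Cl:upper}
For $0<j\le m/4$, $C_{m-j}(U)\le35\,\hF(j)$.
\end{claim}

Together they give $C_t(U)\le315\phi\,\tau_t(S)$ for $3m/4\le t<m$, and clearly
$C_t(U)=0$ for $t\ge m$. Each split of $U$ acts on a set of size more than $7m/8$
and has smaller side at most $m/2$. Its coefficient $\theta_{3m/4}$ is thus at
least $1/4$. Hence for every $t$,
\[
C_t(U)\le w(U)\le4\,C_{3m/4}(U)\le140\,\hF(m/4).
\]
By Claim~\ref{Cl:lower}, this is at most $1260\phi\,\tau_{3m/4}(S)$. By convexity,
$\hF(m/4)\le F(S)/4\le\sigma m^2/4$, so also $w(U)\le35\sigma m^2$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{Cl:lower}]
Take $X$ from Lemma~\ref{L:random}. Then $|K\setminus X|\ge m/8$, so
\[
w(X,S\setminus X)\ \ge\ w(X\cap K,K\setminus X)\ \ge\
\frac\sigma\phi\cdot|X\cap K|\cdot\frac m8 .
\]
Thus $F(X)\le(1+8\phi)\,w(X,S\setminus X)$. Take expectations and use $\phi\ge1$.
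\end{proof}

\begin{proof}[Proof of Claim~\ref{Cl:upper}]
Let $k$ be such that $|Y_k|<j\le|Y_{k+1}|$. We first show that
\begin{equation}\label{eq:thin}
\sum_{l=1}^kF(Y_l)\le3\hF(j)
\qquad\text{and}\qquad
F(Y_{k+1})\cdot\frac{j-|Y_k|}{|Y_{k+1}|-|Y_k|}\le2\hF(j).
\end{equation}
For $l\le k$, let $Z_l$ be the successor of $Y_l$ in the chain $(X_i)$, and let
$z_l=F(Z_l)$. The values of $F$ along the chain are non-decreasing. So
Step~\ref{s:thin} gives $Z_l\subseteq Y_{l+1}$ and $z_l\le F(Y_{l+1})\le2z_l$, and
also $z_{l+1}>2z_l$ for $l<k$.

The first inequality is trivial for $k=0$. For $k\ge1$,
\[
\sum_{l=1}^{k-1}F(Y_l)\le2\sum_{l=0}^{k-2}z_l\le2z_{k-1}\le2F(Y_k),
\]
and $F(Y_k)=\hF(|Y_k|)\le\hF(j)$. For the second inequality, recall that
$F(Y_{k+1})\le2z_k$. If $j\ge|Z_k|$ then $\hF(j)\ge z_k$, which suffices.
Otherwise, linear interpolation between $Y_k$ and $Z_k$ gives
\[
\hF(j)\ \ge\ z_k\,\frac{j-|Y_k|}{|Z_k|-|Y_k|}\ \ge\
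z_k\,\frac{j-|Y_k|}{|Y_{k+1}|-|Y_k|}.
\]
This proves~\eqref{eq:thin}.

The $l$-th split of $U$ acts on a set of size $m-|Y_{l-1}|$. Its coefficient
$\theta_{m-j}$ is $\min\{1,(j-|Y_{l-1}|)_+/b\}$, which is zero for $l\ge k+2$.
Unless it is made in Step~\ref{s:fallback}, it has weight at most $F(Y_l)$, and
$b=|Y_l|-|Y_{l-1}|$ because $|Y_l|\le m/2$. By~\eqref{eq:thin}, such splits
contribute at most $3\hF(j)$ in total for $l\le k$, and at most $2\hF(j)$ for
$l=k+1$.

Suppose finally that Step~\ref{s:fallback} is executed and its split has non-zero
coefficient. Then $|Y_r|<j\le m/4$ and $|Y_{r+1}|>m/2$, so $k=r$ and this is split
number $k+1$. By~\eqref{eq:core}, $|Y_{k+1}\cap K|>m/4$, so the weight of the
split is at most $\sigma m^2/2\le2F(Y_{k+1})$. Its smaller side has size more than
$m/8\ge(|Y_{k+1}|-|Y_k|)/8$. By~\eqref{eq:thin} it contributes at most
$2\cdot8\cdot2\hF(j)$, and the total is at most $35\hF(j)$.
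\end{proof}

\subsection{Summing over Rounds}

\begin{proof}[Proof of Lemma~\ref{L:sum}]
The function $g-g(1,1)$ is non-negative and admissible, and has the same spread.
Passing to it lowers the cost of every tree by the same non-negative amount. So
we may assume $h(1)=0$.

Put a set $S$ on which the recursion is called in class $i\ge0$ if
$q^i<|S|\le q^{i+1}$. Each call shrinks sizes by a factor $q$, so the sets of one
class are disjoint. Fix an integer $t\ge1$. Classes with $q^{i+1}\le t$ contribute
nothing to $C_t(T)$. By goodness and Lemma~\ref{L:basic}(i)--(ii),
\[
C_t(T)\le\beta\sum_{i:\ q^{i+1}>t}\tau_{\max(t,\,q^{i-3})}.
\]
At most five of these indices have $q^{i-4}\le t$, and each contributes at most
$\tau_t$ to the sum. For each of the others, monotonicity gives
$\tau_{q^{i-3}}\le\frac1{\ln q}\int_{q^{i-4}}^{q^{i-3}}\tau_x\,\frac{dx}x$. The
ranges of integration do not overlap and lie above $t$. Hence
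\begin{equation}\label{eq:Ct}
C_t(T)\le\beta\Big(5\tau_t+\frac1{\ln q}\sum_{s=t}^{n-1}\frac{\tau_s}s\Big).
\end{equation}
Let $\delta_M=\tau_M-\tau_{M+1}\ge0$, so that $\tau_s=\sum_{M=s}^{n-1}\delta_M$.
By the definition of the spread,
\[
\sum_{t=1}^{n-1}\mu_t\sum_{s=t}^{n-1}\frac{\tau_s}s
=\sum_{s=1}^{n-1}\frac{h(s)\tau_s}s
=\sum_{M=1}^{n-1}\delta_M\sum_{s=1}^M\frac{h(s)}s
\le\Lambda_g\sum_{M=1}^{n-1}\delta_M\,h(M)
=\Lambda_g\sum_{t=1}^{n-1}\mu_t\tau_t .
\]
Multiply~\eqref{eq:Ct} by $2\mu_t$, sum over $t$, and apply~\eqref{eq:sandwich}
and~\eqref{eq:lb}.
\end{proof}

\section{Similarity-Based Inputs: All Admissible Functions}\label{S:general}

For a slowly growing function such as $g(a,b)\approx\log(a+b)$,
Theorem~\ref{T:main} gives only $O(\log^{3/2}n)$. We now cross $L$ scales in one
round, at the price of one balanced partition.

\begin{theorem}\label{T:general}
Let $L\in\{1,\dots,n\}$. Given a $\phi$-sparsest-cut subroutine and an
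$(\alpha,2^{L+2})$-partitioner, one can compute in polynomial time a tree $T$ with
\[
\Gamma_g(T)\le O\big((\phi+\alpha)(1+\Lambda_g/L)\big)\cdot\OPT_g
\]
for all admissible $g$ simultaneously. In particular, there is a polynomial-time
$O(\sqrt{L\log n})$-approximation, simultaneously for all admissible $g$ with
$\Lambda_g\le L$.
\end{theorem}

\begin{corollary}\label{C:all}
One can compute in polynomial time a tree that is an $O(\log n)$-approximation for
all admissible functions. Every graph has a tree that is an $O(1)$-approximation
for all admissible functions.
\end{corollary}

\begin{proof}
Take $L=\lceil\log_2n\rceil$ and use Fact~\ref{F:spread}. For the second
statement, implement both subroutines by exhaustive search, so that
$\phi=\alpha=1$.
\end{proof}

\subsection{Long Rounds}

Fix $S$ with $|S|=m\ge2$, and let $s_i=m/2^i$. For $1\le i\le L+1$, call the
partitioner with $r=s_i/2$. This gives a partition $\Pi_i$ of $S$ with parts of
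size at most $\max(1,s_i)$. By Lemma~\ref{L:basic}(iii), its weight $c_i$
satisfies
\begin{equation}\label{eq:ci}
c_i\le\alpha\,\tau_{s_{i+2}}(S).
\end{equation}
For $i\le0$ let $\Pi_i=\{S\}$ and $c_i=0$. Replace each $\Pi_i$ by the cheapest
$\Pi_{i'}$ with $i'\ge i$. Both properties are preserved, and $c_i$ is now
non-decreasing in $i$.

We also use these partitions as hints. Let $S'\subseteq S$, and let $\Pi$ be a
partition of $S$ with parts of size at most $|S'|/2$. Consider a set $R$ that is
cut in Step~\ref{s:peel} when Algorithm~\ref{A:round} runs on $S'$. Each part of
$\Pi$ meets $R$ in fewer than $2|R|/3$ vertices. So the parts can be grouped into
a cut of $R$ with both sides of size at least $|R|/3$: add parts to one side,
largest intersection first, until it has that size. Running
Algorithm~\ref{A:round} \emph{with hint $\Pi$} means using this cut whenever it is
sparser than the cut of the subroutine. Lemma~\ref{L:round} still applies.

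Let $w_\Pi(S')$ be the weight of $\Pi$ restricted to $S'$. The hinted cut
separates at least $2|R|^2/9\ge|S'|^2/8$ pairs. So $\sigma\le8w_\Pi(S')/|S'|^2$,
and by Lemma~\ref{L:round} the output $U'$ of the round satisfies
\begin{equation}\label{eq:hint}
w(U')\le280\,w_\Pi(S').
\end{equation}

\begin{algorithm}[ht]
\caption{One Long Round}\label{A:long}
\begin{algorithmic}[1]
\State \textbf{Input:} A set $S$ of size $m\ge2$ and an integer $L\ge1$
\State Compute the partitions $\Pi_i$. Start with the single piece $S$, and set
$k\gets1$, $\ell_1\gets0$
\While{$\ell_k<L$} \Comment{stage $k$}
\State $d_k\gets c_{\ell_k-2}$. Let $i\le L+1$ be the largest index with
$c_i\le2d_k$
\State\label{s:refine} Split each piece, in any order, into its non-empty
intersections with the parts of $\Pi_i$
\State $\ell_{k+1}\gets\min(i+3,L)$
\While{some piece has size more than $\max(1,s_{\ell_{k+1}})$}
\State\label{s:short} Apply Algorithm~\ref{A:round} with hint
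$\Pi_{\ell_{k+1}+1}$ to all such pieces
\EndWhile
\State $k\gets k+1$
\EndWhile
\State \Return the resulting partial tree $U$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{L:long}
The output of Algorithm~\ref{A:long} is $(O(\phi+\alpha),2^L)$-good.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{T:general}]
Apply Algorithm~\ref{A:long} recursively, and use Lemmas~\ref{L:long}
and~\ref{L:sum}. For the last statement, take $\phi=O(\sqrt{\log n})$ and, by
Fact~\ref{F:kns}, $\alpha=O(\sqrt{L\log n})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:long}]
At the start of stage $k$, all pieces have size at most $\max(1,s_{\ell_k})$. The
index chosen in that stage satisfies $i\ge\ell_k-2$, so $\ell_{k+1}\ge\ell_k+1$.
Thus there are at most $L$ stages, and the final pieces have size at most
$\max(1,m/2^L)$. If stage $k+1$ is executed then $\ell_{k+1}=i+3<L$, and the
maximality of $i$ gives
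\begin{equation}\label{eq:double}
d_{k+1}=c_{i+1}>2d_k .
\end{equation}

After Step~\ref{s:refine}, the pieces have size at most
$\max(1,8s_{\ell_{k+1}})$. As $(7/8)^{16}<1/8$, Step~\ref{s:short} is executed at
most $16$ times per stage, each time on disjoint sets. The hint is valid for each
such set $S'$, since its parts have size at most
$\max(1,s_{\ell_{k+1}}/2)\le|S'|/2$.

For $t\ge m$ we have $C_t(U)=0$. Fix $t<m$ and let $t'=\max(t,m/2^{L+1})$. Let $p$
be the last executed stage with $s_{\ell_p}>t$. Later stages split only sets of
size at most $t$, and contribute nothing to $C_t(U)$. Since $s_{\ell_p}\ge t'$,
inequalities~\eqref{eq:ci} and~\eqref{eq:double} give
\begin{equation}\label{eq:dsum}
\sum_{k\le p}d_k\le2d_p\le2\alpha\,\tau_{t'}(S).
\end{equation}
We divide the splits of stages $1,\dots,p$ into three groups.
\begin{itemize}
\item The splits of Step~\ref{s:refine}. In stage $k$ they have weight at most
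$2d_k$. By~\eqref{eq:dsum}, their total is $O(\alpha)\,\tau_{t'}(S)$.
\item The splits of Step~\ref{s:short} in stages $k\le p-4$. By~\eqref{eq:hint},
those of stage $k$ have weight at most $16\cdot280\,c_{\ell_{k+1}+1}$. Since
$\ell_{k+1}+1\le\ell_{k+4}-2$, this is at most $4480\,d_{k+4}$.
By~\eqref{eq:dsum}, their total is $O(\alpha)\,\tau_{t'}(S)$.
\item The splits of Step~\ref{s:short} in stages $p-4<k\le p$. They come from at
most $64$ executions of that step. Each acts on disjoint sets $S'$ with
$|S'|>m/2^L$, so that $\max(t,3|S'|/4)\ge t'$. By Lemmas~\ref{L:round}
and~\ref{L:basic}, each execution contributes at most
$1260\phi\sum_{S'}\tau_{t'}(S')\le1260\phi\,\tau_{t'}(S)$ to $C_t(U)$.
\end{itemize}
Hence $C_t(U)\le O(\phi+\alpha)\,\tau_{t'}(S)$. The lemma follows because
$t'\ge\max(t,m/2^{3L})$.
\end{proof}

\subsection{A Converse Reduction}

Both subroutines solve special cases of the clustering problem.

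\begin{proposition}\label{P:converse}
Let $2\le t<n$ be an integer. Suppose that on $n$-vertex graphs we can
$\rho$-approximate $\OPT_g$ for any given admissible $g$ with
$\Lambda_g\le2+\ln(n/t)$. Then one call yields a partition of $V$ into parts of
size at most $2t$ and of weight at most $4\rho\,\sep_t(V)$. For $t=n-1$, it yields
an $8\rho$-sparsest cut.
\end{proposition}

\begin{proof}
Scale the weights to integers and assume $w(E)>0$. Let
$\varepsilon=1/(4\rho n^2w(E))$, $f(s)=\one[s\ge t]+\varepsilon s$ and $g=g_f$.
Then $h(s)-h(1)=h_0(s)+\frac32\varepsilon(s-1)$, where $h_0$ is non-decreasing and
vanishes below $t$. For $M<n$,
\[
\sum_{s=2}^M\frac{h(s)-h(1)}s\le\Big(1+\ln\frac nt\Big)h_0(M)
+\frac32\varepsilon(M-1)\le\Big(1+\ln\frac nt\Big)(h(M)-h(1)),
\]
so $\Lambda_g\le2+\ln(n/t)$. By Theorem~\ref{T:structure}, every tree $T$
satisfies $C_t(T)\le\Gamma_g(T)\le2C_t(T)+2\varepsilon n\,w(E)$. A
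$\rho$-approximate tree therefore has $C_t(T)\le2\rho\tau_t+1/(2n)$. Non-zero
values of $C_t$ are at least $1/n$, so $C_t(T)\le4\rho\tau_t$.
Lemma~\ref{L:basic}(iii) gives the partition. Finally, $C_{n-1}(T)$ equals
$w(N)/b$ for the root split $N$, which is between $n/2$ and $n$ times the sparsity
of that split.
\end{proof}

Thus approximating all admissible functions of spread at most $3$ is equivalent,
up to constant factors, to approximating sparsest cut. Likewise, a ratio
$o(\sqrt{L\log n})$ for spread $L\ge3$ would improve on the bound of
\citet{KNS09} for $k=2^{\Theta(L)}$ parts.

\section{Dissimilarity-Based Inputs}\label{S:dis}

In this section $\OPT_g$ is the \emph{maximum} of $\Gamma_g$. The admissible
functions are the same as before \citep[Section~3.2.2]{CKMM}. The \emph{greedy
tree} is obtained by splitting off a vertex of maximum weighted degree, deleting
it, and repeating on the remaining graph. Splitting off high-degree vertices was
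used for the function $a+b$ by \citet{CCN19}. The recurrence below is the usual
one for greedy coverage \citep{NWF78}.

\begin{theorem}\label{T:dis}
For every admissible $g$, the greedy tree $T$ satisfies
\[
\Gamma_g(T)\ \ge\ \tfrac23\big(1-e^{-3/4}\big)\OPT_g\ \ge\ 0.35\,\OPT_g .
\]
\end{theorem}

\begin{proof}
For $a\ge b$, let $g_t(a,b)$ be the right-hand side of~\eqref{eq:gh} with
$\one[s\ge t]$ in place of $h(s)$. By linearity, $g=\sum_t\mu_tg_t$. Dropping the
negative terms in~\eqref{eq:gh} shows that
\[
g_t(a,b)\le1+\frac{b-1}{2a}\le\frac32\qquad\text{and}\qquad
g_t(a,b)\le2\theta_t(a,b).
\]
Fix a tree $T^*$ and an integer $1\le t<n$. Let $j=n-t$ and
$D=\Gamma_{g_t}(T^*)$. Let $y_i$ be the weight of the edges removed by the first
$i$ greedy deletions. Since $g_t(s,1)=\one[s\ge t]$, we have
$\Gamma_{g_t}(T)=y_j$. It suffices to show $y_j\ge\frac23(1-e^{-3/4})D$.

Suppose $t<n/2$. A deletion from a graph on $s$ vertices removes at least a $2/s$
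fraction of its weight. The weight left after $j$ deletions is therefore at most
$\frac{t(t-1)}{n(n-1)}w(E)\le w(E)/4$. So $y_j\ge\frac34w(E)\ge D/2$.

Suppose $t\ge n/2$. Let $G_i$ be the graph on $V$ formed by the edges that survive
$i$ deletions, where $i<j$. Its maximum weighted degree is $d=y_{i+1}-y_i$.
Evaluate~\eqref{eq:levels} for $T^*$ on $G_i$. Each term is at most $d$. Each
inner sum has at most one term, since its splits act on disjoint sets of size more
than $n/2$. As $g_t\le2\theta_t$, the $g_t$-value of $T^*$ on $G_i$ is at most
$2jd$. As $g_t\le3/2$, it is at least $D-\frac32y_i$. Hence
\[
D-\tfrac32y_{i+1}\le\Big(1-\frac3{4j}\Big)\big(D-\tfrac32y_i\big),
\]
and after $j$ steps $D-\frac32y_j\le e^{-3/4}D$.
\end{proof}

\section{Worst-Case Analysis of Recursive Sparsest Cut}\label{S:rsc}

The algorithm analyzed by \citet{Das16}, \citet{CC17}, \citet{CKMM} and
\citet{AT26} splits each cluster along a $\phi$-sparsest cut. We show that it
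also has a function-independent guarantee, but cannot replace core peeling in
Theorem~\ref{T:main}.

\begin{theorem}\label{T:rsc-upper}
Recursive $\phi$-sparsest cut is a $22\phi H_n$-approximation for every admissible
function.
\end{theorem}

\begin{proof}
Let $T$ be the output and fix an integer $t\ge1$. Consider a split $N$ of a set
$S$ of size $m>t$, and let $\sigma^*$ be the minimum sparsity in $G[S]$. Apply
Lemma~\ref{L:random} with $j=(m-t)/4$. As $|S\setminus X|\ge3m/8$, we get
$\tau_t(S)\ge\tau_{m-j}(S)\ge\sigma^*\cdot j\cdot3m/8$. Therefore
\[
\frac{w(N)}b\le\phi\,\sigma^*m\le\frac{11\phi\,\tau_t(S)}{m-t}.
\]
In~\eqref{eq:levels}, the splits for a given $s$ act on disjoint sets with
$m-t\ge s+1-t$. By Lemma~\ref{L:basic}(ii), $C_t(T)\le11\phi H_n\tau_t$. Now
apply~\eqref{eq:sandwich} and~\eqref{eq:lb}.
\end{proof}

\paragraph{Fast Growth.}
The lower bound adapts the harmonic example for greedy set cover.

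\begin{theorem}\label{T:rsc-lower}
There are a fixed function $g$ in the CKMM family and infinitely many graphs on
which recursive exact sparsest cut outputs a tree of cost
$\Omega(\log n)\cdot\OPT_g$, however ties are broken.
\end{theorem}

\begin{proof}
Let $u(s)=4^{\lfloor\log_2s\rfloor^2}$, $f(s)=s\,u(s)$ and $g=g_f$. Then
\[
\frac{g(s,1)}{s+1}=\frac s{s+1}\,u(s)
+\frac12\cdot\frac{\sum_{i\le s}i\,u(i)}{\sum_{i\le s}i}
\]
is non-decreasing, so $g$ is in the CKMM family.

Let $t=2^k\ge2$ and $n=2t$. Take a unit-weight clique $R$ on $t$ vertices, and a
vertex $c$ joined to one vertex of $R$ by a unit edge. For $i=2,\dots,t$, join a
new vertex $x_i$ to $c$ by an edge of weight $1/i$.

Consider the cluster $R\cup\{c,x_2,\dots,x_j\}$, where $2\le j\le t$. It has size
$m=t+j$. Splitting off $x_j$ has sparsity $1/(j(m-1))$, which is less than
$1/(jt)$. Every other cut is strictly worse:
\begin{itemize}
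\item A cut that divides $R$ has sparsity at least $(t-1)/t^2\ge1/(2t)$.
\item A cut that separates $c$ from all of $R$ has weight at least $1$ and a side
of size at most $j$. Its sparsity is at least $1/(jt)$.
\item Any remaining cut splits off a set $B\subseteq\{x_2,\dots,x_j\}$. Its weight
is at least $|B|/j$, so its sparsity is at least $1/(j(m-1))$, with equality only
for $B=\{x_j\}$.
\end{itemize}
So the algorithm splits off $x_t,x_{t-1},\dots,x_2$ in turn, and pays at least
$f(t)(H_t-1)$.

Now take any tree whose root separates $R$ from the other $t$ vertices. The root
costs at most $2f(2t-1)\le4f(t)$. The other splits have total weight at most
$t^2$. For each of them,
$g(a,b)\le2f(t-1)\le2f(t)/4^{2k-1}\le2f(t)/t^2$. Hence $\OPT_g\le6f(t)$.
\end{proof}

\paragraph{Slow Growth.}
An upper bound on growth does not rescue the algorithm either.

\begin{theorem}\label{T:rsc-slow}
There are a fixed admissible function with $g(a,b)=\Theta(\log(a+b))$ and
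infinitely many graphs on which recursive exact sparsest cut outputs a tree of
cost $\Omega(\sqrt{\log n})\cdot\OPT_g$.
\end{theorem}

\begin{proof}
Let $f(s)=1+\log_2s$ and $g=g_f$. Let $V=\{0,1\}^\ell\times\{1,\dots,M\}$ with
$M=2^{\ell^2}$, so that $\log_2n=\ell^2+\ell$. Join $(x,i)$ and $(y,i)$ by a unit
\emph{cube edge} if $x$ and $y$ differ in one bit. Join $(x,i)$ and $(x,i')$ by an
edge of weight $4/M$ for $i\ne i'$.

The graph is a Cartesian product, so its Laplacian eigenvalues are $2d$ and $2d+4$
for $0\le d\le\ell$. The least non-zero one is $2$, and its eigenspace is spanned
by the functions $(-1)^{x_k}$. The sparsity of a cut, multiplied by the number of
vertices, is the Rayleigh quotient of its centered indicator. A $0/1$-valued
affine function on the cube depends on at most one bit. So the sparsest cuts are
exactly the cuts along one bit of $x$. Both sides of such a cut are graphs of the
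same form, with the same $M$ and one bit fewer. Hence the algorithm cuts every
cube edge in a split with sides of size at least $M$. It pays at least
$(n\ell/2)f(M)\ge n\ell^3/2$.

Another tree first separates the $M$ cubes. The edges between cubes weigh less
than $2n$ in total, and pay at most $2f(n)=O(\ell^2)$ per unit. The $n\ell/2$ cube
edges then pay at most $2f(2^\ell)=O(\ell)$ each. So $\OPT_g=O(n\ell^2)$.
\end{proof}

\begin{remark}
Remark~4.3 of the arXiv version of \citet{CKMM} states a ratio $O(f_n\phi)$ for
every admissible cost function, where $f_n$ is the largest factor by which the
function grows when the cluster size triples. That factor is bounded for the
function of Theorem~\ref{T:rsc-slow}. The remark therefore needs a lower bound on
growth as well, like the one built into the parameter $c_f$ of \citet{CC17}. Their
Theorem~4.1 is not affected.
\end{remark}

\end{document}
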